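\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\init}[1]{\texttt{Init[#1]}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\Zin}{\underline{Z}}
\DeclareMathOperator{\sign}{sign}

\title{LoRA+ without Exponents: A Short Proof of the Learning Rate Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of \citet{hayou2024plus}: at large width, LoRA finetuning with Adam is inefficient when the adapters $A$ and $B$ share a learning rate, and efficient when $\eta_A=\Theta(n^{-1})$ and $\eta_B=\Theta(1)$. The original argument assigns a width exponent to every quantity, solves a linear system, and follows two recursions from each initialization. We obtain the first claim from two inequalities at a single training step, and the second by writing each adapter as the sum of its increments. The original uses throughout a convention that leading terms do not cancel. We need it only for the lower bounds in the second claim, and we show by an example that these bounds are false without it. We also prove them without the convention when the backpropagated gradient keeps its signs under the default initialization, and when the learning rates are slightly randomized.
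\end{abstract}

\section{Introduction}

Large pretrained models are expensive to finetune in full. Low Rank Adaptation, or LoRA \citep{hu2021}, lowers the cost by freezing a weight matrix and training a low rank correction $BA$, usually with Adam \citep{kingma2014}. This leaves two learning rates to choose, $\eta_A$ and $\eta_B$. \citet{hayou2024plus} call finetuning \emph{efficient} if, as the width $n$ grows, the features stay bounded and each adapter changes the output by an amount of order one. Their Theorem~1 says that equal learning rates are never efficient, while $\eta_A=\Theta(n^{-1})$, $\eta_B=\Theta(1)$ are. It is the basis of the LoRA$+$ method.

That theorem is labelled informal. It is derived in a calculus where every quantity $v$ has an exact order $n^{\gamma[v]}$, a product has the product of the orders, and a sum has the order of its largest term. Most of the theorem needs none of this. Let $Z_A$ be the output of $A$. One step moves $Z_A$ by about $n\eta_A$, and the update of $B$ moves the layer output by at most about $\eta_B|Z_A|$. If $Z_A$ is to stay bounded and the update of $B$ is to matter, then
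\[
\boxed{\;n\,\eta_A\;\lesssim\;1\;\lesssim\;\eta_B\;}
\]
and the two rates cannot be equal.

\paragraph{Related Work.}
The exponent calculus has been applied to preconditioned LoRA \citep{zhang2024}, to the choice of initialization \citep{hayou2024init,li2025}, and to weight shrinkage \citep{wu2026}. The tension behind the boxed inequalities is visible in \citet{hayou2024init}, who find by solving the recursions that a shared rate either inflates $Z_A$ or undertrains $B$. \citet{chen2026} let the rank grow under SignSGD and bound features by summing their increments, as we do. The closest work is \citet{liao2026}. They unroll the two adapters into sums of updates, observe that the increment of $Z_A$ has size $n\eta_A$, and point out that lower bounds under the standard initialization call for a non-cancellation condition. A condition of this kind also appears in \citet{yang2023}. We claim none of these observations as new.

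\paragraph{Contributions.}
We prove the LoRA$+$ theorem, for every fixed rank and both initializations, with no exponents, no linear system and no recursion (Theorem~\ref{thm:main}). The hypotheses are among those used in the original proof. The impossibility and stability statements no longer rely on non-cancellation, and the learning rates need not be powers of $n$. The whole proof is in Appendix~\ref{app:main}. Three propositions, which that proof does not use, examine the one place where non-cancellation remains. Proposition~\ref{prop:cancel} shows that it cannot be dropped, and Propositions~\ref{prop:signs} and~\ref{prop:random} prove it in two settings.

\section{Setup and Definitions}\label{sec:setup}

We work in the setting of \citet[Section 4]{hayou2024plus}. A network of arbitrary architecture has one trainable LoRA layer and is finetuned on one sample for $T$ steps, $2\le T\le\infty$. The layer input $\Zin\in\R^n$ therefore does not change during training. The loss $\loss$ is a function of the layer output $\bar Z$, with gradient $d\bar Z$.

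\begin{defn}[LoRA Layer and Features]
A LoRA layer computes $\bar Z=W^*\Zin+\frac{\alpha}{r}BA\Zin$, where $W^*$ is frozen, $A\in\R^{r\times n}$ and $B\in\R^{n\times r}$ are trained, and $r$ and $\alpha>0$ are fixed. Its features after step $t$ are $Z_A^t=A_t\Zin$ and $Z_B^t=B_tZ_A^t$.
\end{defn}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\E|X|^2)^{1/2}$. As in the original, $\bigO$, $\Omega$ and $\Theta$ refer to $n\to\infty$ and apply to the norm $\|\cdot\|$ of each entry. We write $x\lesssim y$ for $x\le Cy$. Constants may depend on $t$, $r$ and fixed hyperparameters, but not on $n$ or on the entry. The input satisfies $\Zin=\Theta(1)$ and may be random.

\paragraph{Initialization.}
The entries of $A_0$ and $B_0$ are centered Gaussians with variances $\sigma_A^2$ and $\sigma_B^2$, independent of each other and of $\Zin$. There are two schemes:
\begin{itemize}
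\item \init{1}: $\sigma_A^2=\Theta(n^{-1})$ and $B_0=0$.
\item \init{2}: $A_0=0$ and $\sigma_B^2=\Theta(1)$.
\end{itemize}

\paragraph{Training.}
The gradients with respect to $A$ and $B$ are $\frac\alpha r(B^\top d\bar Z)\Zin^\top$ and $\frac\alpha r\,d\bar Z\,Z_A^\top$. Given deterministic rates $\eta_A,\eta_B>0$, the updates are $A_t=A_{t-1}-\eta_Ag_A^{t-1}$ and $B_t=B_{t-1}-\eta_Bg_B^{t-1}$. For a weight whose gradients so far are $G_0,\dots,G_t$, Adam uses
\[
g^t=\frac{\sum_{s\le t}p_sG_s}{\big(\sum_{s\le t}q_sG_s^2\big)^{1/2}+\epsilon}\qquad(0/0=0).
\]
The weights $p_s\propto\beta_1^{t-s}$ and $q_s\propto\beta_2^{t-s}$ each sum to one, with $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\epsilon\ge0$. The denominator is at least $\sqrt{q_s}|G_s|$ for each $s$, which gives the standard pointwise bound
\begin{equation}\label{eq:bounded}
|g^t|\le\sum_{s\le t}p_s/\sqrt{q_s}\lesssim1.
\end{equation}
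This bound also holds for SignSGD. The next assumption combines Assumption~1 of \citet{hayou2024plus} with their standing hypothesis on processed gradients.

\begin{assumption}[Size of the Updates]\label{ass:size}
For $0\le t<T$, $g_A^t\Zin=\Theta(n)$ and $g_B^t=\Theta(1)$. We exclude $g_A^0$ under \init{1} and $g_B^0$ under \init{2}, which are identically zero.
\end{assumption}

Let $\Delta$ denote the change from step $t-1$ to step $t$. Then $\Delta Z_B^t=\delta_t^1+\delta_t^2+\delta_t^3$, where
\[
\delta_t^1=B_{t-1}\Delta Z_A^t,\qquad \delta_t^2=\Delta B_t\,Z_A^{t-1},\qquad \delta_t^3=\Delta B_t\,\Delta Z_A^t .
\]

\begin{defn}[Stability and Efficiency, from \citealp{hayou2024plus}]
Finetuning is stable if $\Zin,Z_A^t,Z_B^t=\bigO(1)$ at every step. It is efficient if, in addition, $\delta_t^1=\Theta(1)$ and $\delta_t^2=\Theta(1)$ at every step $t\ge2$.
\end{defn}

\section{Cancellation in Two Simple Settings}\label{sec:toy}

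We call $\eta_A=\Theta(n^{-1})$, $\eta_B=\Theta(1)$ the \emph{LoRA$+$ rates}. At these rates the increments of $Z_A$ and $B$ have order one. Their sums can still be small, because one step may undo another.

\paragraph{A Toy Model where Updates Cancel.}
Take $r=\alpha=1$, $\Zin=(1,\dots,1)^\top$, $W^*=I$ and $\loss=\frac12|\bar Z|^2$. Use \init{2} with $\sigma_B=1$, and run $T=3$ steps of Adam with $\beta_1=0.4$, $\beta_2=0.96$, $\epsilon=0$, $\eta_A=1/n$ and $\eta_B=1/5$.

\begin{prop}[Inefficiency through Cancellation]\label{prop:cancel}
In this model, Assumption~\ref{ass:size} holds, but $\delta_3^2\to0$ in $L_2$. Hence Assumption~\ref{ass:size} and the LoRA$+$ rates alone do not imply efficiency.
\end{prop}

\paragraph{A Setting where Updates Add Up.}
Now suppose that no entry of $d\bar Z$ vanishes or changes sign during training. This holds for instance for the logistic loss $\log(1+e^{-w^\top\bar Z})$, when the readout $w$ has no zero entry.

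\begin{prop}[Efficiency under Constant Signs]\label{prop:signs}
Let $\Zin$ be deterministic, and use \init{1} and Adam with $\beta_1>0$, $\epsilon=0$. If each entry of $d\bar Z$ keeps a constant nonzero sign, then at the LoRA$+$ rates Assumption~\ref{ass:size} holds and finetuning is efficient.
\end{prop}

Both propositions are proved in Appendix~\ref{app:proofs}.

\section{Stability and Efficiency at Large Width}\label{sec:main}

We return to general networks. Fix an output coordinate $j$. Let $a_0=Z_A^0$ and $a_s=\Delta Z_A^s$ for $s\ge1$. Let $b_0$ and $b_s$ be the $j$th rows of $B_0$ and $\Delta B_s$. All of these are vectors in $\R^r$, and
\begin{equation}\label{eq:sums}
Z_A^t=\sum_{s\le t}a_s,\quad
(Z_B^t)_j=\sum_{s,u\le t}\langle b_s,a_u\rangle,\quad
(\delta_t^1)_j=\sum_{s<t}\langle b_s,a_t\rangle,\quad
(\delta_t^2)_j=\sum_{s<t}\langle b_t,a_s\rangle .
\end{equation}

By Proposition~\ref{prop:cancel}, the theorem must exclude cancellation in some way. \citet[Appendix A.2]{hayou2024plus} do so by adopting two rules. Their addition rule gives $B_{t-1}$ and $Z_A^{t-1}$ the order of their largest summands. Their multiplication rule, which they apply to $B_{t-1}\Delta Z_A^t$ and $\Delta B_tZ_A^{t-1}$, multiplies the orders of the factors. We keep only the following consequence of these rules.

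\begin{assumption}[Non-Cancellation]\label{ass:nc}
For every $j$, every step $t\ge2$ and every $s<t$,
\[
\|(\delta_t^1)_j\|\gtrsim\|b_s\|\,\|a_t\|,\qquad \|(\delta_t^2)_j\|\gtrsim\|b_t\|\,\|a_s\| .
\]
\end{assumption}

\begin{thm}[Learning Rates for Efficient LoRA]\label{thm:main}
Train with Adam from \init{1} or \init{2}, and let Assumption~\ref{ass:size} hold.
\begin{enumerate}
\item[(i)] Efficiency forces $\eta_A=\bigO(n^{-1})$ and $\eta_B=\Omega(1)$. In particular, finetuning with $\eta_A=\eta_B$ is never efficient.
\item[(ii)] If $\eta_A=\Theta(n^{-1})$ and $\eta_B=\Theta(1)$, then finetuning is stable and $\delta_t^1,\delta_t^2=\bigO(1)$. Under Assumption~\ref{ass:nc}, it is efficient.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. Part (i) looks at one step and does not use the initialization. It rules out every ratio $\eta_B/\eta_A=o(n)$. In part (ii), the lower bounds are a direct application of non-cancellation, as they are in the original. No weaker hypothesis could replace it: at the LoRA$+$ rates all $\|a_s\|$ and $\|b_s\|$ are bounded, so efficiency implies Assumption~\ref{ass:nc}.

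\paragraph{Is Cancellation Rare?}
\citet{hayou2024plus} regard cancellation as an exceptional event. This can be made precise for any architecture by perturbing the rates, in the spirit of smoothed analysis \citep{spielman2004}. Fix any $\kappa>0$. At each step, multiply the learning rate of each row of $A$ and each column of $B$ by a fresh independent factor, uniform on $[1,1+\kappa]$.

\begin{prop}[Efficiency with Perturbed Rates]\label{prop:random}
Let $\Zin$ be deterministic, and train from either initialization with perturbed LoRA$+$ rates. Suppose that each entry of $n^{-1}g_A^t\Zin$ and of $g_B^t$, with the exclusions of Assumption~\ref{ass:size}, exceeds a positive constant in absolute value with probability at least $2/3$. Then finetuning is efficient.
\end{prop}

\section{Conclusion and Limitations}

The need for unequal learning rates in LoRA follows from two one-step inequalities, and the stability of LoRA$+$ follows from the boundedness of Adam's updates. The remaining lower bounds depend on non-cancellation. For general networks with unperturbed rates we assume it, as the original does, since the statement is otherwise false. Our counterexample uses specially chosen Adam parameters, and we do not suggest that it is typical. We also share the other limits of the original setting: one sample, one trainable layer, fixed rank, and constants that depend on the step. In particular, the argument does not locate the best ratio $\eta_B/\eta_A$ at a given width.

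\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
(i) Suppose that finetuning is efficient, and take $t=2$. Since $\Delta Z_A^t=-\eta_Ag_A^{t-1}\Zin$, Assumption~\ref{ass:size} and stability give
\[
n\eta_A\lesssim\|\Delta Z_A^t\|\le\|Z_A^t\|+\|Z_A^{t-1}\|\lesssim1 .
\]
Since $\delta_t^2=-\eta_Bg_B^{t-1}Z_A^{t-1}$, efficiency, \eqref{eq:bounded} and stability give
\[
1\lesssim\|(\delta_t^2)_j\|\lesssim\eta_B\|Z_A^{t-1}\|\lesssim\eta_B .
\]

(ii) \emph{Upper bounds.} The variables $X=1+|b_0|$ and $Y=|a_0|+\frac1n\sum_i|\Zin_i|$ are independent. Both are $\bigO(1)$, because $\|b_0\|^2=r\sigma_B^2$ and $\|a_0\|^2=r\sigma_A^2\|\Zin\|^2$. At the given rates, \eqref{eq:bounded} yields $|b_s|\lesssim X$ and $|a_s|\lesssim Y$ pointwise for each $s$. Thus $\|a_s\|\lesssim1$ and $\|\langle b_s,a_u\rangle\|\lesssim\|X\|\|Y\|\lesssim1$, so all four sums in \eqref{eq:sums} are $\bigO(1)$.

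\emph{Lower bounds.} For $t\ge2$, Assumption~\ref{ass:size} gives $a_t,b_t=\Theta(1)$. The first nonzero terms, $a_0,b_1$ under \init{1} and $a_1,b_0$ under \init{2}, are also $\Theta(1)$. Assumption~\ref{ass:nc}, applied to these terms, gives $\delta_t^1,\delta_t^2=\Omega(1)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cancel}}

\begin{proof}
Write $z_t=Z_A^t\in\R$, and let $o(1)$ denote convergence to zero in probability. After step $t$, every entry of $A$ has gradient $nS_t$, and the $j$th entry of $B$ has gradient $G_t$, where
\[
S_t=\frac1n\sum_i(B_t)_i+\frac{z_t}{n}\sum_i(B_t)_i^2,\qquad G_t=\big(1+(B_t)_jz_t\big)z_t .
\]
All entries of $g_A^t$ therefore equal one number $u_t$, and $z_{t+1}=z_t-u_t$. As $\epsilon=0$, we may compute $u_t$ from $S_0,\dots,S_t$. By exchangeability, the estimates below are uniform in $j$.

\emph{Step 1.} We have $S_0=o(1)$, $S_0\ne0$ almost surely, and $G_0=0$. Hence $z_1=\sigma:=-\sign(S_0)$ and $B_1=B_0$.

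\emph{Step 2.} By the law of large numbers, $S_1=\sigma+o(1)$. Since $\sqrt{1+\beta_2}=1+\beta_1$,
\[
u_1=\frac{\beta_1S_0+S_1}{\sqrt{\beta_2S_0^2+S_1^2}}=\sigma+o(1),\qquad\text{so}\quad z_2=o(1).
\]
The same formula gives $(g_B^1)_j=\sign(G_1)$, where $G_1=\sigma+(B_0)_j$.

\emph{Step 3.} By \eqref{eq:bounded}, $z_2$ and the entries of $g_B^2$ are bounded by constants. Bounded convergence gives $(\delta_3^2)_j=-\eta_B(g_B^2)_jz_2\to0$ in $L_2$.

It remains to check Assumption~\ref{ass:size} for $u_2$ and $g_B^2$. The entries of $B_2-B_0$ are $\pm1/5$, so $|S_2|\le1/5+o(1)$. Hence $|\beta_1^2S_0+\beta_1S_1+S_2|\ge1/5-o(1)$, while the denominator of $u_2$ is at most $1+o(1)$. Thus $u_2=\Theta(1)$. Finally, $G_2=o(1)$ and $|G_1|\ge\big||(B_0)_j|-1\big|$, an almost surely positive variable whose law does not depend on $n$. So $G_2/G_1=o(1)$ and $|(g_B^2)_j|=p_1/\sqrt{q_1}+o(1)$, which gives $g_B^2=\Theta(1)$.
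\end{proof}

\subsection{Proof of Proposition \ref{prop:signs}}

We follow the signs of the gradients, as \citet{hayou2024plus} do for one step of SignSGD to motivate their Assumption~1.

\begin{proof}
Suppose that $G_0,\dots,G_t$ are not all zero and that the nonzero ones share a sign. Then $g^t$ has that sign, and $|g^t|\ge\min_sp_s>0$ because its denominator is at most $\max_s|G_s|$.

Let $\tau_j=\sign(d\bar Z_j)$ and $\sigma_k=\sign((Z_A^0)_k)$, which is almost surely nonzero. We claim that each step increases every $-\tau_j\sigma_kB_{jk}$ by at least a constant, and that each step after the first does the same to every $\sigma_k(Z_A)_k$.

The first step gives $(B_1)_{jk}=-\eta_B\tau_j\sigma_k$ and leaves $A$ unchanged. Suppose that the claim holds through step $t\ge1$. Then all gradients of $B_{jk}$ so far have sign $\tau_j\sigma_k$. Apart from the initial zero, all gradients of $A_{ki}$ have sign $-\sigma_k\sign(\Zin_i)$. By the first paragraph, step $t+1$ increases the two quantities by at least $c\eta_B$ and $c\eta_A\sum_i|\Zin_i|$, for a constant $c>0$. Both amounts are $\Theta(1)$. This proves the claim and, with \eqref{eq:bounded}, Assumption~\ref{ass:size}.

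Every nonzero product $(b_s)_k(a_u)_k$ in \eqref{eq:sums} now has sign $-\tau_j$. For $t\ge2$, keeping a single product gives
\[
|(\delta_t^1)_j|\ge|(b_1)_1(a_t)_1|\gtrsim1,\qquad |(\delta_t^2)_j|\ge|(b_t)_1(a_0)_1|\gtrsim|(a_0)_1| .
\]
Both are $\Omega(1)$, and Theorem~\ref{thm:main}(ii) supplies stability and the upper bounds.
\end{proof}

\subsection{Proof of Proposition \ref{prop:random}}

\begin{proof}
The factors are bounded, so the upper bounds of Appendix~\ref{app:main} still apply. For the lower bounds, let $\xi$ be uniform on $[1,1+\kappa]$ and independent of $(U,V)$. Conditioning on $(U,V)$ shows that, for $c,\theta>0$,
\begin{equation}\label{eq:smallball}
\Prob\big(|U+\xi V|\ge\theta c\big)\ge\Prob\big(|V|\ge c\big)-2\theta/\kappa .
\end{equation}

Fix $t\ge2$, and let $x$ be $(B_{t-1})_{j1}$ or $(Z_A^{t-1})_1$. We first show that $|x|$ exceeds a positive constant with probability at least $1/2$. If the last update of $x$ is the excluded zero update, then $x$ is Gaussian with variance $\Theta(1)$, and this is clear. Otherwise $x=U+\xi V$, where $U$ is its previous value, $V$ is the unperturbed increment and $\xi$ is the fresh factor. Then \eqref{eq:smallball} with $\theta=\kappa/12$ gives probability at least $2/3-1/6=1/2$.

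Now let $\xi$ be the factor of the first row of $A$ at step $t$. We have $(\delta_t^1)_j=U+\xi V$, where $V=-\eta_A(B_{t-1})_{j1}(g_A^{t-1}\Zin)_1$ and $U$ collects the other $r-1$ terms. The pair $(U,V)$ is independent of $\xi$, and $|V|$ exceeds a positive constant with probability at least $1/2+2/3-1=1/6$. By \eqref{eq:smallball} with $\theta=\kappa/24$, $|(\delta_t^1)_j|$ exceeds a positive constant with probability at least $1/12$. Hence $\delta_t^1=\Omega(1)$. For $\delta_t^2$, use the factor of the first column of $B$ and $V=-\eta_B(g_B^{t-1})_{j1}(Z_A^{t-1})_1$.
\end{proof}

\end{document}
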